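\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\sD}{\mathsf D}
\newcommand{\sR}{\mathsf R}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{Null Limits for High-dimensional Change-point Detection with Generalized Homogeneity Metrics:\\ Unrestricted Sample Size, Heavy Tails and Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance-based scan statistics can detect changes in high-dimensional distributions beyond the first two moments. Chakraborty, Wang and Zhang proved that one such scan has a pivotal null limit. For the metric $\|x-y\|_1^{1/2}$ and i.i.d.\ coordinates, their remainder condition requires four moments and $n=o(p^{1/2})$, where $n$ is the sample size and $p$ the dimension. We replace it by a weaker condition in which $n$ does not appear. For i.i.d.\ integrable coordinates, the scan process then converges along all sequences $n,p\to\infty$ if and only if the marginal tail is $o(x^{-3/2})$. We also treat the rank version of the scan, for which the same limit was conjectured. With continuous marginals, we prove the conjecture for every copula satisfying the original moment and spectral conditions, provided that $\log p=o(n)$, and we show that the spectral condition is necessary. The proof uses a new inequality, of optimal order, between the dependence coefficients of Hoeffding and of Blum, Kiefer and Rosenblatt.
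\end{abstract}

\section{Introduction}

A common way to look for a distributional change in an ordered sample is to compute a two-sample statistic at each split point and take the maximum. \citet{MJ} do this with the Euclidean energy distance. When the dimension is much larger than the sample size, that distance responds mainly to means and total variances \citep{CZ,ZS}. \citet{CWZ}, hereafter CWZ, therefore scan a studentized energy statistic built on metrics such as $\|x-y\|_1^{1/2}$. Their main result (Theorems 3.1 and 3.2 there) is that the scan process has a pivotal Gaussian limit under the null hypothesis.

That result leaves two questions. First, its proof linearizes the metric and bounds the remainder term by term. Even with i.i.d.\ coordinates this requires $n=o(p^{1/2})$, although the limit is used in practice when $n$ and $p$ are comparable. Second, CWZ propose applying the scan to componentwise ranks. They conjecture that the limit is unchanged, and leave this open (Section 3.2.1 of their paper and Section E of its supplement).

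Several works bear on the first question. \citet{GS} prove a central limit theorem for a studentized kernel statistic at one split, with $n$ and $p$ diverging freely. \citet{YZ} treat isotropic kernels in a factor-type model. Functional limits are given by \citet{WZVS} for the linear kernel, and by \citet{DKP} for general kernels depending on $n$. The general theorems among these follow \citet{Hall} and \citet{dJ} in placing their conditions on the nonlinear kernel itself. For the metrics considered here, the spectrum of that kernel remains to be controlled.

The closest results on the second question concern statistics that are sums over coordinates. \citet{ZF} obtain a Gaussian process limit for a trimmed scan of marginal rank statistics under a weakly dependent Gaussian copula. \citet{RX} study a scan built from marginal order comparisons, with fixed $n$ and mixing coordinates. Neither covers a nonlinear function of the rank distances or a general copula.

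Our contributions are the following.
\begin{enumerate}
\item Theorem \ref{t1} gives the CWZ limit under strictly weaker assumptions. The remainder condition loses its factor $n$, and its eighth moment becomes a second moment. For the Laplace and Gaussian metrics of CWZ it can be deleted.
\item Theorem \ref{t2} finds the exact tail condition, $P(|\xi|>x)=o(x^{-3/2})$, under which the limit holds at all relative growth rates for i.i.d.\ integrable coordinates.
\item Theorem \ref{t3} shows, under the CWZ moment condition, that the rank scan is uniformly within $O_p(\{\log(2p)/n\}^{1/2})$ of the scan that knows the marginals. This proves the conjecture when $\log p=o(n)$, with a necessary and sufficient condition on the copula. For Gaussian copulas the restriction on $\log p$ is not needed.
\end{enumerate}

Our approach avoids linearizing the metric. We split it exactly into a radial part and a Schur product with the linear kernel, using the integral representation of \citet{Sch}. For ranks, we start from the observation of CWZ that a rank distance counts the sample points lying between two observations. It leads to an error governed by the coefficient $D$ of \citet{Hoe}, whereas the variance of the statistic is governed by the coefficient $R$ of \citet{BKR}. We connect the two by proving $D\lesssim R\log(1/R)$.

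\emph{Notation}. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\rightsquigarrow$ denotes weak convergence in $L^\infty([0,1])$, and $X'$ is an independent copy of $X$. For a symmetric kernel $k$, $\|k\|_i$ is the $L^i$ norm of $k(X,X')$. The quantities $\|k\|_{\op}$ and $\tr k^i$ refer to its integral operator on $L^2$ of the law of $X$. The double-centering of $k$ is
\[
\bar k(x,y)=k(x,y)-\E k(x,X)-\E k(X,y)+\E k(X,X').
\]
This operation increases neither $\|\cdot\|_2$ nor $\|\cdot\|_{\op}$, increases $\|\cdot\|_i$ by a factor of at most $4$, and maps positive semidefinite (p.s.d.) kernels to p.s.d.\ kernels. We call $k$ degenerate if $k=\bar k$.

\section{Distance-based homogeneity tests}

\subsection{Generalized Euclidean distance}

The metrics of CWZ are $\gamma(x,y)=\{\sum_i\rho_i(x_{\mathcal S_i},y_{\mathcal S_i})\}^{1/2}$, where the $\mathcal S_i$ are groups of coordinates and each $\rho_i$ has negative type. We use only that
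\[
\gamma(x,y)=\|\psi(x)-\psi(y)\|
\]
for a measurable map $\psi$ into a separable Hilbert space. Assume $0<\tau^2:=\E\gamma^2(X,X')<\infty$, and translate $\psi$ so that $\E\psi(X)=0$. Put
\[
g(x)=\|\psi(x)\|^2,\qquad h(x,y)=\langle\psi(x),\psi(y)\rangle,\qquad \kappa=\|h\|_2,\qquad\lambda=\|h\|_{\op}.
\]
Then $\gamma^2(x,y)=g(x)+g(y)-2h(x,y)$. The numbers $\kappa$ and $\lambda$ are the Hilbert--Schmidt and operator norms of the covariance operator of $\psi(X)$. The kernel called $H$ by CWZ is $-2h/\tau$. Inside expectations, $g$ means $g(X)$ and $h$ means $h(X,X')$.

\subsection{Two-sample t-statistic}

An array is a symmetric family $M=(M_{st})_{1\le s\ne t\le n}$, with norm $\|M\|_F^2=\sum_{s<t}M_{st}^2$. It is additive if $M_{st}=x_s+x_t$ for some vector $x$. Let $\Pi$ be the orthogonal projection onto the arrays with zero row sums. Its null space consists of the additive arrays, and it is the $\mathcal U$-centering of \citet{SR}.

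For $4\le k\le n-4$, let $P_k$ be the orthogonal projection that $\mathcal U$-centers the blocks $\{s,t\le k\}$ and $\{s,t>k\}$ and double-centers the rectangular block $\{s\le k<t\}$. Its rank is $N=\binom n2-2n+1$. Define
\begin{gather*}
\widehat E_k(M)=\frac{2}{k(n-k)}\sum_{s\le k<t}M_{st}-\binom k2^{-1}\sum_{s<t\le k}M_{st}-\binom{n-k}2^{-1}\sum_{k<s<t}M_{st},\\
\widehat S_k(M)=\frac{2\|P_kM\|_F}{\sqrt N},\qquad
a_k^2=\frac1{k(n-k)}+\frac1{2k(k-1)}+\frac1{2(n-k)(n-k-1)}.
\end{gather*}
We identify a kernel with the array of its values at the pairs $(X_s,X_t)$. The two-sample statistic of \citet{CZ} at split $k$ is
\[
T_n(k)=\frac{\widehat E_k(\gamma)}{a_k\widehat S_k(\gamma)},
\]
which we take to be zero if the denominator vanishes.

\section{High-dimensional change-point detection}

\subsection{Problem statement}

We work under the null hypothesis that $X_1,\dots,X_n\in\mathbb R^p$ are i.i.d.\ copies of $X$. Limits are taken as $n\to\infty$. The dimension, the metric and the law of $X$ may depend on $n$. With $k=\lfloor nr\rfloor$, put
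\[
Z_n(r)=\frac{k(n-k)}{n^2}\,T_n(k)\quad\text{if }4\le k\le n-4,
\]
and $Z_n(r)=0$ otherwise. The test statistic is $M_n=\max_{4\le k\le n-4}Z_n(k/n)$. Let $G_0$ be the continuous centered Gaussian process on $[0,1]$ with covariance $(r\wedge r'-rr')^2$.

CWZ prove that $Z_n\rightsquigarrow G_0$ and $M_n\overset d\to\sup_rG_0(r)$. Besides bounds on the means of the $\rho_i$, they assume
\begin{align}
\E h^4&=o(n\kappa^4),\tag{C1}\label{C1}\\
\tr h^4&=o(\kappa^4),\tag{C2}\label{C2}\\
n\|\gamma-\tau\|_8^2&=o(\kappa).\tag{C3}\label{C3}
\end{align}
Conditions \eqref{C1} and \eqref{C2} form their Assumption 3.2. Condition \eqref{C3} is their Assumption 3.3, because their Taylor remainder equals $-(\gamma/\tau-1)^2/2$.

\subsection{Assumptions}

\begin{assumption}\label{a1}
$\E[h^2\one(h^2>\epsilon n\kappa^2)]=o(\kappa^2)$ for every $\epsilon>0$.
\end{assumption}

\begin{assumption}\label{a2}
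$\lambda=o(\kappa)$.
\end{assumption}

\begin{assumption}\label{a3}
$\var(g^{1/2})=o(\kappa)$.
\end{assumption}

\begin{remark}\label{r1}
Condition \eqref{C1} implies Assumption \ref{a1} by Markov's inequality. Condition \eqref{C2} is equivalent to Assumption \ref{a2}, since $\lambda^4\le\tr h^4\le\lambda^2\kappa^2$. Finally, we show in Section \ref{tech} that
\begin{equation}\label{rad}
\var(g^{1/2})\le6\|\gamma-\tau\|_2^2 .
\end{equation}
So Assumption \ref{a3} follows from \eqref{C3} even after the factor $n$ is removed and the $L^8$ norm is lowered to $L^2$.
\end{remark}

\subsection{Asymptotic analysis under the null}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, $Z_n\rightsquigarrow G_0$ and $M_n\overset d\to\sup_rG_0(r)$.
\end{theorem}

By Remark \ref{r1}, this contains the theorem of CWZ. The next result shows that Theorem \ref{t1} reaches the exact tail threshold in the basic model.

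\begin{theorem}\label{t2}
Let $\gamma(x,y)=\|x-y\|_1^{1/2}$. Let the coordinates of $X$ be i.i.d.\ copies of a fixed nonconstant random variable $\xi$ with $\E|\xi|<\infty$. Then $Z_n\rightsquigarrow G_0$ along every sequence with $n\wedge p\to\infty$ if and only if
\begin{equation}\label{tail}
x^{3/2}P(|\xi|>x)\to0\qquad(x\to\infty).
\end{equation}
\end{theorem}

\begin{remark}
In this model \eqref{C3} forces $\E\xi^4<\infty$. In that case $\gamma(X,X')-\tau$ has a nondegenerate normal limit and $\kappa\asymp p^{1/2}$, so \eqref{C3} also forces $n=o(p^{1/2})$. Condition \eqref{tail} allows infinite variance.
\end{remark}

\subsection{The componentwise monotone-invariant version}\label{sMI}

In this subsection $\gamma(x,y)=\|x-y\|_1^{1/2}$, which is the metric CWZ use with ranks. The marginal distribution functions $F_1,\dots,F_p$ are continuous and otherwise arbitrary. Put
\[
U_{t,j}=\frac{\operatorname{rank}(X_{t,j})-1/2}{n},\qquad V_{t,j}=F_j(X_{t,j}),
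\]
with ranks taken within each coordinate. Let $Z_n^{\MI}$ and $M_n^{\MI}$ be computed from $U_1,\dots,U_n$. Let $Z_n^\circ$ be the oracle process computed from $V_1,\dots,V_n$. The quantities $g,h,\kappa,\lambda$ now refer to the copula, that is, to the law of $V_1$.

For a probability measure $\nu$ on $[0,1]^2$ with uniform marginals, let
\[
\Delta(u,v)=\nu([0,u]\times[0,v])-uv,\qquad D=\int\Delta^2\,d\nu,\qquad R=\iint\Delta^2\,du\,dv .
\]
Write $\Delta_{jj'},D_{jj'},R_{jj'}$ when $\nu$ is the law of $(V_{1,j},V_{1,j'})$. Put $\sD=\sum_{j,j'}D_{jj'}$ and $\sR=\sum_{j,j'}R_{jj'}$. Since $R_{jj}=1/90$, we have $\sR\ge p/90$. We shall see that $\sR=\kappa^2$.

\begin{proposition}\label{pDR}
There is an absolute constant $C$ such that $D\le C(LR+4^{-L})$ for every $\nu$ and every integer $L\ge1$. Consequently
\[
D\lesssim R\log(1/R)\qquad\text{and}\qquad \sD\lesssim\sR\log(2p).
\]
The order of the first bound is attained along a sequence of copulas with $R\to0$.
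\end{proposition}

\begin{theorem}\label{t3}
Suppose that the copula satisfies \eqref{C1} and that $\varepsilon_n:=\{\sD/(n\sR)\}^{1/2}\to0$. The second condition holds for every copula if $\log p=o(n)$. Then:
\begin{enumerate}
\item[(i)] $\sup_r|Z_n^{\MI}(r)-Z_n^\circ(r)|=O_p(\varepsilon_n)=O_p(\{\log(2p)/n\}^{1/2})$.
\item[(ii)] $Z_n^{\MI}\rightsquigarrow G_0$ if and only if the copula satisfies \eqref{C2}. In that case $M_n^{\MI}\overset d\to\sup_rG_0(r)$.
\end{enumerate}
\end{theorem}

\begin{remark}
No form of \eqref{C3} and no moment of $X$ is needed. Part (i) also applies when the limit is not Gaussian. Since $|h|\le p/3$ and $\kappa^2\ge p/90$, we have $\E h^4\le10p\kappa^4$. Hence for $p=o(n)$ the hypotheses of the theorem hold for every copula.
\end{remark}

\section{Examples}

\begin{example}[Laplace and Gaussian metrics]
Let $\gamma^2(x,y)=\sum_j\{2-2k_j(x_j,y_j)\}$, where each $k_j$ is a continuous p.s.d.\ kernel with unit diagonal. Suppose, as CWZ do, that $\tau^2\asymp p$. Here $\psi=\phi-\mu$ with $\|\phi\|^2\equiv p$ and $\mu=\E\phi(X)$, so $g=p-\|\mu\|^2-2\langle\psi,\mu\rangle$. Therefore
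\[
\var(g^{1/2})\le\var(g)/\E g\le8p\lambda/\tau^2\lesssim\lambda .
\]
Thus Assumption \ref{a2} implies Assumption \ref{a3}, and \eqref{C1} and \eqref{C2} alone give the limit.
\end{example}

\begin{example}[Dependent heavy-tailed coordinates]
Let $\gamma(x,y)=\|x-y\|_1^{1/2}$. Let the coordinates come from a fixed stationary $m$-dependent sequence whose nonconstant marginal has a finite moment of order $\beta\in(3/2,2]$. Then $\lambda\lesssim1$ and $\kappa^2\asymp\E g\asymp p$. Split the coordinates into $m+1$ families of independent variables. The Rosenthal and von Bahr--Esseen inequalities give $\E|h|^{2\beta}\lesssim p^\beta$ and $\E|g-\E g|^\beta\lesssim p$. Hence
\[
\var(g^{1/2})\le(\E g)^{1-\beta}\,\E|g-\E g|^\beta\lesssim p^{2-\beta}=o(\kappa).
\]
So Theorem \ref{t1} applies whenever $n\wedge p\to\infty$.
\end{example}

\begin{example}[Ranks under a Gaussian copula]
Let the copula be Gaussian with correlation matrix $\Lambda$. The maximal correlation of a normal pair is the absolute value of its correlation, so $|\Delta_{jj'}|\le|\Lambda_{jj'}|/4$. Also $\iint\Delta_{jj'}=(2\pi)^{-1}\arcsin(\Lambda_{jj'}/2)$. Hence $D_{jj'}\lesssim R_{jj'}$, and $\varepsilon_n\lesssim n^{-1/2}$ for every $p$.

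The Gaussian Poincar\'e inequality gives $\lambda\le\|\Lambda\|_{\op}$. The variable $h$ is centered and is a $(2p)^{1/2}$-Lipschitz function of the two latent normal vectors. Gaussian concentration therefore gives $\E h^4\lesssim p^2\|\Lambda\|_{\op}^2$. Thus $Z_n^{\MI}\rightsquigarrow G_0$ as soon as
\[
\|\Lambda\|_{\op}^2=o(n\wedge p).
\]
For their different, additive statistic, \citet[Theorem 2.2]{ZF} require the off-diagonal absolute row sums of $\Lambda$ to be $o(\log n\wedge p^{1/4})$.
\end{example}

\section{Future directions}

We have not proved the conjecture of CWZ for arbitrary copulas when $\log p$ is of order $n$ or larger. The logarithm in Proposition \ref{pDR} is necessary for a single pair of coordinates, but we do not know whether it is necessary for the sums. An inequality $\sD\lesssim\sR$ would remove the restriction. Ranks with ties, and ranks combined with other metrics, are also not covered here.

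\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

Sections \ref{pA}--\ref{pC} derive the three theorems from five lemmas. Section \ref{tech} proves those lemmas, inequality \eqref{rad} and Proposition \ref{pDR}. Throughout, $K=-\bar\gamma$, and maxima over $k$ run over $4\le k\le n-4$.

\section{Proof of Theorem \ref{t1}}\label{pA}

Put $\Gamma_k(A)=\sum_{s<t\le k}A_{st}$. If $A$ has zero row sums, then $\sum_{s\le k<t}A_{st}=-2\Gamma_k(A)$ and $\sum_{k<s<t}A_{st}=\Gamma_k(A)$. Since $\widehat E_k$ vanishes on additive arrays, $\widehat E_k(M)=-4a_k^2\Gamma_k(\Pi M)$ for every $M$. Equivalently,
\begin{equation}\label{num}
\frac{k(n-k)}{n^2}\frac{\widehat E_k(M)}{a_k}=-\frac{2\sqrt2\,c_k}{n}\Gamma_k(\Pi M),\qquad
c_k^2=\frac{k(n-k)(n-1)(n-2)}{(k-1)(n-k-1)n^2}.
\end{equation}
Here $0<c_k\le4/3$, and $c_k\to1$ uniformly for $\sqrt n\le k\le n-\sqrt n$. Moreover $\widehat S_k$ is a seminorm, and $P_k=P_k\Pi$ gives
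\begin{equation}\label{den}
\max_k\widehat S_k(M)\lesssim\|\Pi M\|_F/n .
\end{equation}

\begin{lemma}\label{lmax}
Let $M$ be a random array whose law is invariant under relabeling of $\{1,\dots,n\}$. If $\|\Pi M\|_F=O_p(b_n)$, then $\max_k|\Gamma_k(\Pi M)|=O_p(b_n)$.
\end{lemma}

The next lemma is a criterion of the type found in \citet{Hall}, \citet{dJ} and \citet{DKP}, adapted to the studentized scan.

\begin{lemma}\label{lclt}
Suppose there are degenerate symmetric kernels $f$, with $\sigma=\|f\|_2>0$, such that $\|K-f\|_2=o(\sigma)$ and $\|f\|_4^4=o(n\sigma^4)$. Then:
\begin{enumerate}
\item[(a)] $\max_k|\widehat S_k(\gamma)/(2\sigma)-1|=o_p(1)$ and $\sup_r|Z_n(r)|=O_p(1)$.
\item[(b)] $Z_n\rightsquigarrow G_0$ if and only if $\|K\|_{\op}=o(\sigma)$.
\end{enumerate}
\end{lemma}

To control $K$, write $K=\bar q+\bar J$, where
\[
q(x,y)=-\sqrt{g(x)+g(y)},\qquad J(x,y)=\sqrt{g(x)+g(y)}-\gamma(x,y).
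\]
If $g(x)g(y)=0$, then $J(x,y)=0$. Otherwise
\begin{equation}\label{JW}
J=hW,\qquad W(x,y)=\frac{2}{\sqrt{g(x)+g(y)}+\gamma(x,y)} .
\end{equation}

\begin{lemma}\label{ldec}
The kernels $\bar q$ and $J$ are p.s.d., and $\|\bar q\|_2\le\sqrt2\var(g^{1/4})$. If $g\ge\beta>0$ on a set $B$, then $\|J\one_{B\times B}\|_{\op}\le(2/\beta)^{1/2}\lambda$. For every centered, square-integrable $a(X)$,
\begin{equation}\label{qform}
\E[a(X)a(X')\bar q(X,X')]=\frac1{2\sqrt\pi}\int_0^\infty\big(\E[a(X)e^{-tg}]\big)^2\,t^{-3/2}\,dt .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t1}]
The statistic and the assumptions are unchanged when $\gamma$ is rescaled, so let $\E g=1$. Then
\[
\eta:=\E(g^{1/2}-1)^2=2(1-\E g^{1/2})\le2\var(g^{1/2})=o(\kappa).
\]
Since $|g^{1/4}-1|\le|g^{1/2}-1|$, Lemma \ref{ldec} gives $\|\bar q\|_2\le\sqrt2\eta=o(\kappa)$.

Let $B=\{1/4\le g\le4\}$. Off $B$ we have $1\vee g\le4(g^{1/2}-1)^2$, so $\E[(1\vee g)\one_{B^c}]\le4\eta$. Consider a p.s.d.\ kernel $k(x,y)=\langle\phi(x),\phi(y)\rangle$, and put $\Sigma_A=\E[\phi\otimes\phi\,\one_A]$. Then $\E[k^2\one_{A\times A'}]$ is the Hilbert--Schmidt inner product of $\Sigma_A$ and $\Sigma_{A'}$. The Hilbert--Schmidt norm of $\Sigma_{B^c}$ is at most its trace $\omega=\E[k(X,X)\one_{B^c}]$. Hence
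\begin{equation}\label{block}
\|k-k\one_{B\times B}\|_2^2\le2\omega\|k\one_{B\times B}\|_2+\omega^2 .
\end{equation}
Since $h(x,x)=g(x)$ and $J(x,x)=\sqrt{2g(x)}$, we have $\omega\le6\eta$ for both $k=h$ and $k=J$.

With $k=h$, \eqref{block} gives $\|h\one_{B\times B}\|_2=\kappa(1+o(1))$. On $B\times B$ we have $1/4\le W\le3$, so $J_0=J\one_{B\times B}$ satisfies $\|J_0\|_2\asymp\kappa$. With $k=J$, \eqref{block} now gives $\|J-J_0\|_2=o(\kappa)$. By Lemma \ref{ldec} and Assumption \ref{a2}, $\|J_0\|_{\op}\le3\lambda=o(\kappa)$. It follows that $\|K\|_{\op}=o(\kappa)$. Also
\[
\|J_0-\bar J_0\|_2\le3\|\E[J_0(X,X')\mid X]\|_2\le3\|J_0\|_{\op}=o(\kappa),
\]
so $\|K\|_2\asymp\kappa$.

Choose $\epsilon_n\to0$ so slowly that Assumption \ref{a1} holds with $\epsilon=\epsilon_n$. Let $f$ be the double-centering of $J_0\one(h^2\le\epsilon_nn\kappa^2)$. Since $|J_0|\le3|h|$, we get $\|K-f\|_2=o(\kappa)$ and $f^2\le144\epsilon_nn\kappa^2$. Thus $\sigma\asymp\kappa$ and $\|f\|_4^4=o(n\sigma^4)$. Lemma \ref{lclt} gives $Z_n\rightsquigarrow G_0$.

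Finally, $\sup_rZ_n(r)=M_n\vee0$ and $M_n\ge Z_n(4/n)=o_p(1)$. So $M_n=\sup_rZ_n(r)+o_p(1)$, and the continuous mapping theorem applies.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{pB}

Constants in this section may depend on the distribution function $F$ of $\xi$. Take $\psi(x)=(\one(x_j\le u)-F(u))_{j\le p}$ in $L^2(\mathbb R,du)^p$. Its covariance operator has $p$ identical nonzero diagonal blocks and no others. So $\lambda$ is constant and $\kappa\asymp p^{1/2}$. Further, $g=\sum_j\zeta_j$, where the $\zeta_j$ are i.i.d.\ copies of
\[
\zeta=\int\{\one(\xi\le u)-F(u)\}^2du=\E[|\xi-\xi'|\mid\xi]-\tfrac12\E|\xi-\xi'| .
\]
The difference $\zeta-|\xi|$ is bounded, so \eqref{tail} is equivalent to the same condition on $\zeta$. Also $\zeta\ge\int\{F\wedge(1-F)\}^2du>0$, so $g\gtrsim p$.

For $0<\alpha<1$ we have $g^\alpha-(g-\zeta_1)^\alpha\le\zeta_1g^{\alpha-1}\wedge\zeta_1^\alpha$. The Efron--Stein inequality therefore yields
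\begin{equation}\label{ES}
\var(g^{1/2})\lesssim\E[\zeta^2\wedge p\zeta],\qquad
\var(g^{1/4})\lesssim p^{-1/2}\E[\zeta^2\wedge p^{3/2}\zeta^{1/2}].
\end{equation}

\emph{Sufficiency.} The variable $h$ is a sum of $p$ i.i.d.\ centered variables with a fixed square-integrable law. Hence $h^2/p$ is uniformly integrable, which gives Assumption \ref{a1}. Assumption \ref{a2} holds because $p\to\infty$. Under \eqref{tail},
\[
\E[\zeta^2\wedge p\zeta]=\int_0^p2xP(\zeta>x)\,dx+p\int_p^\infty P(\zeta>x)\,dx=o(p^{1/2}).
\]
So Assumption \ref{a3} holds and Theorem \ref{t1} applies.

\emph{Necessity.} For each $p$, the kernel $K$ is square integrable, and it is nonzero because $X$ is not constant. Truncating and double-centering it gives a bounded degenerate $f$ with $\|K-f\|_2\le\|K\|_2/(2p)$. Choose an increasing sequence $n_p\ge p\|f\|_4^4/\|f\|_2^4$. Lemma \ref{lclt}(b), applied along $(n_p,p)$, shows that
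\begin{equation}\label{nec}
\|K\|_{\op}=o(\|K\|_2)\qquad(p\to\infty).
\end{equation}

We bound both sides in terms of $b(p)=p^{-1/2}\E(\zeta\wedge p)^2$. By \eqref{JW} and $g\gtrsim p$, we have $\|J\|_2\lesssim1$. Moreover $\zeta^2\wedge p^{3/2}\zeta^{1/2}\lesssim\sum_{i\ge0}2^{-3i/2}(\zeta\wedge2^ip)^2$. So Lemma \ref{ldec} and \eqref{ES} give
\begin{equation}\label{up}
\|K\|_2\lesssim1+\sum_{i\ge0}2^{-i}b(2^ip).
\end{equation}

For the lower bound, put $v=\var(\zeta\wedge p)$ and $a(X)=\sum_j\{\zeta_j\wedge p-\E(\zeta\wedge p)\}$, so that $\E a^2=pv$. Let $1/p\le t\le2/p$. For $x\ge y\ge0$ we have $e^{-ty}-e^{-tx}\ge te^{-2}(x\wedge p-y\wedge p)$. Hence $-\cov(\zeta\wedge p,e^{-t\zeta})\ge te^{-2}v$. By independence and Jensen's inequality,
\[
|\E[a(X)e^{-tg}]|=p\,|\cov(\zeta\wedge p,e^{-t\zeta})|\,(\E e^{-t\zeta})^{p-1}\ge e^{-2-2\E\zeta}\,v .
\]
The quadratic form \eqref{qform} is therefore $\gtrsim p^{1/2}v^2$. Since $\bar J$ is p.s.d.,
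\begin{equation}\label{low}
\|K\|_{\op}\ge\|\bar q\|_{\op}\gtrsim p^{-1/2}v\ge b(p)-p^{-1/2}(\E\zeta)^2 .
\end{equation}

Fix $0<\epsilon\le1/8$. By \eqref{nec}--\eqref{low}, for all large $p$,
\[
b(p)\le\epsilon\Big\{1+\sum_{i\ge0}2^{-i}b(2^ip)\Big\}.
\]
Put $b^*=\sup_{l\ge0}2^{-l/2}b(2^lp)$. This is finite because $b(p)\le p^{1/2}\E\zeta$. Applying the last display at each $2^lp$ gives $b^*\le\epsilon(1+4b^*)$, so $b(p)\le b^*\le2\epsilon$. Thus $p^{3/2}P(\zeta>p)\le b(p)\to0$, which proves \eqref{tail}.\qed

\section{Proof of Theorem \ref{t3}}\label{pC}

For $x,y,z\in[0,1]^p$, let $\psi_z(x)=(\one(x_j\le z_j)-z_j)_{j\le p}\in\mathbb R^p$, and put
\begin{gather*}
h_z(x,y)=\langle\psi_z(x),\psi_z(y)\rangle,\qquad g_z(x)=h_z(x,x),\\
\ell_z(x)=\langle\psi_z(x),(1-2z_j)_{j\le p}\rangle,\qquad m_z=\sum_jz_j(1-z_j).
\end{gather*}
Checking the two values of each indicator shows that $g_z(x)=m_z+\ell_z(x)$.

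The centered embedding for the copula is $\psi(x)=(\one(x_j\le u)-u)_{j\le p}$ in $L^2([0,1],du)^p$. Because the marginals are uniform, averaging $h_z$, $g_z$, $m_z$ and $\ell_z$ over $z\sim V_1$ gives $h$, $g$, $p/6$ and $\ell:=g-p/6$. Explicitly,
\begin{equation}\label{gl}
g(x)=p/3-m_x\in[p/12,p/3],\qquad \ell(x)=\langle\psi(x),w\rangle,
\end{equation}
where $w=(1-2u)_{j\le p}$ and $\|w\|^2=p/3$.

The covariance matrix of $\psi_z(V_1)$ is $(\Delta_{jj'}(z_j,z_{j'}))_{j,j'}$. Its squared Frobenius norm has mean $\sD$ when $z\sim V_1$. The covariance operator of $\psi(V_1)$ has the kernels $\Delta_{jj'}$ as its blocks. Together with Jensen's inequality, these facts give
\begin{equation}\label{mom}
\sR=\kappa^2\le\E h_{V_3}(V_1,V_2)^2=\sD,\qquad
\E\ell(V_1)^2\le\E\ell_{V_2}(V_1)^2\le p\,\sD^{1/2}.
\end{equation}

\begin{lemma}\label{lcop}
For every copula, with absolute constants,
\[
\|K\|_2\asymp p^{-1/2}\kappa,\qquad\|K\|_{\op}\asymp p^{-1/2}\lambda,\qquad\|K\|_4\lesssim p^{-1/2}\|h\|_4 .
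\]
\end{lemma}

\begin{lemma}\label{lrank}
Let $\widehat\gamma_{st}=\gamma(U_s,U_t)$ and $\gamma_{st}=\gamma(V_s,V_t)$. For every sequence of dimensions and copulas, $\|\Pi(\widehat\gamma-\gamma)\|_F=O_p\{(n\sD/p)^{1/2}\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t3}]
By Lemma \ref{lcop} and \eqref{C1}, Lemma \ref{lclt} applies to $V_1,\dots,V_n$ with $f=K$ and $\sigma\asymp(\sR/p)^{1/2}$. Lemma \ref{lrank} then reads $\|\Pi(\widehat\gamma-\gamma)\|_F=O_p(n\sigma\varepsilon_n)$.

Each of $Z_n^{\MI}(k/n)$ and $Z_n^\circ(k/n)$ is the ratio of the expression \eqref{num} to $\widehat S_k$. The law of $\widehat\gamma-\gamma$ is invariant under relabeling. By Lemma \ref{lmax} and \eqref{den}, the two numerators differ by $O_p(\sigma\varepsilon_n)$ uniformly in $k$, and so do the two denominators. By Lemma \ref{lclt}(a), the oracle numerator is $O_p(\sigma)$ and the oracle denominator is $2\sigma(1+o_p(1))$, again uniformly. This proves (i), since $\varepsilon_n^2\lesssim\log(2p)/n$ by Proposition \ref{pDR}.

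By (i), $Z_n^{\MI}\rightsquigarrow G_0$ if and only if $Z_n^\circ\rightsquigarrow G_0$. By Lemmas \ref{lclt}(b) and \ref{lcop}, this is equivalent to $\lambda=o(\kappa)$, and hence to \eqref{C2}. The limit of $M_n^{\MI}$ follows as in Section \ref{pA}.
\end{proof}

\section{Technical Appendix}\label{tech}

\begin{proof}[Proof of \eqref{rad}]
Let $m=\E g=\tau^2/2$. Since $\E[\gamma^2\mid X]=g+m$, Jensen's inequality gives
\[
\E(\gamma-\tau)^2=2\tau(\tau-\E\gamma)\ge2\tau(\tau-\E\sqrt{g+m})=\E(\sqrt{g+m}-\sqrt{2m})^2 .
\]
Also $\sqrt{g+m}+\sqrt{2m}\le(1+\sqrt2)(\sqrt g+\sqrt m)$. So the right side is at least $(1+\sqrt2)^{-2}\E(\sqrt g-\sqrt m)^2\ge\var(g^{1/2})/6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pDR}]
The upper bound uses a stopping time of Calder\'on--Zygmund type. Let $\mu$ be $\nu$ minus Lebesgue measure on the unit square. Its distribution function on $\mathbb R^2$ is $\Delta$, extended by zero. Write $|\cdot|$ for length or area. Call a product $Q=I\times I'$ of dyadic subintervals of $[0,1)$ \emph{heavy} if $\nu(Q)>5|Q|$.

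\emph{Step 1: heavy rectangles.} We claim that
\begin{equation}\label{heavy}
\sum_{Q\text{ heavy}}|Q|^3\lesssim R .
\end{equation}
Let $I^-$ and $I^+$ be the left and right neighbors of $I$ in $\mathbb R$, of the same length as $I$. Put $\chi_I=|I|^{-1/2}(\one_{I^-}-\one_{I^+})$. Let $\phi_I$ be the compactly supported function with derivative $|I|^{-1/2}\chi_I$. Then $\phi_I\ge\one_I$ and $\int\phi_I=2|I|$. For heavy $Q$, positivity of $\nu$ and Fubini's theorem give
\[
|Q|\le\nu(Q)-4|Q|\le\int\phi_I\otimes\phi_{I'}\,d\mu=|Q|^{-1/2}\langle\Delta,\chi_I\otimes\chi_{I'}\rangle .
\]
Thus $|Q|^3\le\langle\Delta,\chi_I\otimes\chi_{I'}\rangle^2$.

If $|I_1|\le|I_2|$, then $|\langle\chi_{I_1},\chi_{I_2}\rangle|\le2(|I_1|/|I_2|)^{1/2}$. This inner product is zero unless an endpoint of $I_1$ is one of the four jump points of $\chi_{I_2}$. So each $\chi_I$ is orthogonal to all but at most eight members of the system at any given scale. The Gram matrix of $(\chi_I)$ therefore has bounded absolute row sums, and the same holds for $(\chi_I\otimes\chi_{I'})$. Hence $\sum_{I,I'}\langle\Delta,\chi_I\otimes\chi_{I'}\rangle^2\lesssim R$, which proves \eqref{heavy}.

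\emph{Step 2: a square function bound under $\nu$.} Let $\mathcal A_i$ average the first variable over dyadic intervals of length $2^{-i}$. Put $\delta_0=\mathcal A_0\Delta$ and $\delta_i=(\mathcal A_i-\mathcal A_{i-1})\Delta$ for $i\ge1$. By orthogonality, $\sum_i\iint\delta_i^2\le R$. We claim that also
\begin{equation}\label{LP}
\sum_{i\ge0}\int\delta_i^2\,d\nu\lesssim R .
\end{equation}

Fix $i$ and a dyadic interval $I$ of length $2^{1-i}\wedge1$. On the strip $I\times[0,1)$, the function $|\delta_i|$ depends only on $v$. Up to a factor at most one, it is the absolute value of a fixed average of differences $\Delta(u_1,v)-\Delta(u_2,v)$ with $u_1,u_2\in I$; for $i=0$ take $u_2=0$. The increment of such a difference in $v$ is, up to sign, the $\mu$-measure of a rectangle. So the oscillation of $|\delta_i|$ on $Q=I\times I'$ is at most $\nu(Q)\vee|Q|$.

The strip is not heavy, because $\nu$ has uniform marginals. Bisect it repeatedly in the second variable. Stop at a rectangle when it is heavy or has height $2^{-l}$, where $l\ge1$ is fixed. Each terminal rectangle $Q$ has a parent that is not heavy, so $\nu(Q)\le10|Q|$. Therefore
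\[
\int_Q\delta_i^2\,d\nu\le10|Q|\Big(\inf_Q|\delta_i|+10|Q|\Big)^2\le20\iint_Q\delta_i^2+2000|Q|^3 .
\]
Sum over the terminal rectangles of all the strips. Those that are not heavy contribute at most $4^{-l}$ to $\sum|Q|^3$. Let $l\to\infty$ and then sum over $i$. Each heavy rectangle occurs for at most two values of $i$, so \eqref{heavy} gives \eqref{LP}.

\emph{Step 3: the upper bounds.} The function $\Delta$ is $1$-Lipschitz in $u$, so $|\Delta-\sum_{i\le L}\delta_i|\le2^{-L}$. The Cauchy--Schwarz inequality and \eqref{LP} give $D\lesssim LR+4^{-L}$. Taking $L=\lceil\log_4(1/R)\rceil$ gives $D\lesssim R\log(1/R)$; if $R=0$, let $L\to\infty$. Taking $L=\lceil\log_4(2p)\rceil$ and summing over $j,j'$ gives $\sD\lesssim\sR\log(2p)+p\lesssim\sR\log(2p)$.

\emph{Step 4: sharpness.} We use a Riesz product, a device familiar from discrepancy theory \citep{Hal}. Let $\theta_0,\dots,\theta_L$ be independent and uniform on $[0,1]$, and let $\nu$ have density
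\[
\prod_{l=0}^L\big\{1+\cos2\pi(4^lu-4^{L-l}v+\theta_l)\big\}=\sum_{\alpha\in\{0,\pm1\}^{L+1}}2^{-|\alpha|}\,\mathrm e(\alpha\cdot\theta+mu-m'v).
\]
Here $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$, $|\alpha|=\sum|\alpha_l|$, $m=\sum\alpha_l4^l$ and $m'=\sum\alpha_l4^{L-l}$. For $\alpha\ne0$ both $m$ and $m'$ are nonzero, so the marginals are uniform. Integrating,
\[
\Delta(u,v)=\sum_{\alpha\ne0}2^{-|\alpha|}\mathrm e(\alpha\cdot\theta)\frac{\{\mathrm e(mu)-1\}\{\mathrm e(-m'v)-1\}}{4\pi^2mm'}.
\]
Averaging over $\theta$ gives
\[
\E\int\Delta\,d\nu=\sum_{\alpha\ne0}\frac{4^{-|\alpha|}}{4\pi^2mm'},\qquad
\E R=\sum_{\alpha\ne0}\frac{4\cdot4^{-|\alpha|}}{(4\pi^2mm')^2}.
\]
Group the $\alpha$ by their first and last nonzero positions $l$ and $l+d$. For $d=0$, the weights $4^{-|\alpha|}$ sum to $1/2$ and $mm'=4^L$. For $d\ge1$, they sum to $\frac14(3/2)^{d-1}$ and $|mm'|\ge\frac49\,4^{L+d}$. Since
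\[
\tfrac9{16}\sum_{d\ge1}(3/2)^{d-1}4^{-d}=\tfrac9{40}<\tfrac12,
\]
we obtain $\E\int\Delta\,d\nu\gtrsim L4^{-L}$. The same grouping gives $\E R\lesssim L16^{-L}$. By Jensen's inequality, $\E D\gtrsim L^216^{-L}$. So for some $\theta$ we have $D\gtrsim L(R+16^{-L})\gtrsim R\log(1/R)$. As $D\le1$, these copulas have $R\to0$ when $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmax}]
Relabel $M$ by an independent uniform permutation $\pi$, which does not change its law, and condition on $A=\Pi M$. It suffices to prove $\E\max_k\Gamma_k^2\lesssim\|A\|_F^2$ for $\Gamma_k=\sum_{s<t\le k}A_{\pi(s)\pi(t)}$.

Consider the sum of $A_eA_{e'}$ over ordered couples $(e,e')$ of two-element sets. Since the row sums vanish, it equals $\|A\|_F^2$ over identical couples, $-2\|A\|_F^2$ over couples sharing one index, and $\|A\|_F^2$ over disjoint couples. Let $\pi_i$ be the probability that $i$ given indices all lie in $\pi(\{1,\dots,k\})$. Then
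\[
\E\Gamma_k^2=(\pi_2-2\pi_3+\pi_4)\|A\|_F^2\le(k/n)^2\|A\|_F^2 .
\]
The sequence $\Gamma_k/\binom k2$ is a reverse martingale with respect to the $\sigma$-fields generated by $\pi(k+1),\dots,\pi(n)$. Doob's inequality gives $\E\max_{l\le k\le2l\wedge n}\Gamma_k^2\le144(l/n)^2\|A\|_F^2$ for $2\le l\le n$. Summing over $l=2,4,8,\dots$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lclt}]
(a) The entries $f_{st}$, $s<t$, are uncorrelated with mean zero and variance $\sigma^2$. So the projection of the array $f$ onto a fixed subspace of dimension $d$ has expected squared norm $d\sigma^2$. Also, the sum of $f_{st}^2$ over any fixed set of pairs has variance $O(n^3\|f\|_4^4)=o(n^4\sigma^4)$. In particular $\|f\|_F^2=N\sigma^2(1+o_p(1))$.

Fix $L$ and cut $\{1,\dots,n\}$ into intervals $B_1,\dots,B_L$ of length at most $n/L+1$. Let $B(s)$ be the interval containing $s$. Let $\mathcal V$ be the space of arrays of the form $x_{s,B(t)}+x_{t,B(s)}$, so that $\dim\mathcal V\le nL$. Suppose $k\in B_i$ and $P_kM=0$. Setting to zero the entries of $M$ at pairs that meet $B_i$ leaves an element of $\mathcal V$. Pairing $f$ with such $M$ of unit norm gives
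\begin{align*}
\max_k\|f-P_kf\|_F&\le\|\operatorname{proj}_{\mathcal V}f\|_F+\max_{i\le L}\Big(\sum_{\{s,t\}\cap B_i\ne\emptyset}f_{st}^2\Big)^{1/2}\\
&\le n\sigma\{L^{-1/2}+o_p(1)\}.
\end{align*}
As $L$ is arbitrary, $\widehat S_k(f)=2\sigma(1+o_p(1))$ uniformly in $k$.

The array $\gamma+K$ is additive, and $\|K-f\|_F=o_p(n\sigma)$. So \eqref{den} gives the first claim. The second follows from \eqref{num} and Lemma \ref{lmax}, since $\|K\|_F=O_p(n\sigma)$.

(b) \emph{Reduction to a weighted sum.} For $k=\lfloor nr\rfloor$, put $e_s=\one(s\le k)-k/n$ and
\[
Y_n(r)=\frac{\sqrt2}{n\sigma}\sum_{s<t}e_se_tf_{st}.
\]
The array $e_se_t-\one(s,t\le k)$ is additive, so $\Gamma_k(\Pi f)=\sum_{s<t}e_se_t(\Pi f)_{st}$. Write $(f-\Pi f)_{st}=x_s+x_t$. Then $(n-2)\sum x_s^2\le\|f-\Pi f\|_F^2=O_p(n\sigma^2)$. Since $\sum e_s=0$,
\[
\Big|\sum_{s<t}e_se_t(x_s+x_t)\Big|=\Big|\sum_se_s^2x_s\Big|\le\sum_s|x_s|=O_p(n^{1/2}\sigma).
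\]
Combine this with \eqref{num}, part (a), and Lemma \ref{lmax} applied to $K-f$. We obtain
\begin{equation}\label{ZY}
\max_k|Z_n(k/n)-c_kY_n(k/n)|=o_p(1).
\end{equation}

\emph{Fourth moments.} Let $\Xi=\sum_{s<t}b_{st}f_{st}$, with bounded deterministic weights of which at most $m$ are nonzero. A product of entries of $f$ has mean zero if some index occurs only once. The surviving products of four entries are a pair taken four times, two pairs taken twice each, a triangle with one side doubled, and a four-cycle. Counting them gives
\begin{equation}\label{four}
\E\Xi^4=3(\E\Xi^2)^2+O\big(nm\|f\|_4^4+m^2\tr f^4\big),
\end{equation}
where $\tr f^4\le\|f\|_{\op}^2\sigma^2\le\sigma^4$.

\emph{Sufficiency.} Suppose $\|K\|_{\op}=o(\sigma)$, so that $\|f\|_{\op}=o(\sigma)$. Theorem 2.1 of \citet{dJ} states that $\Xi/(\E\Xi^2)^{1/2}\overset d\to N(0,1)$ provided that
\[
\max_s\sum_tb_{st}^2\sigma^2=o(\E\Xi^2)\qquad\text{and}\qquad\E\Xi^4/(\E\Xi^2)^2\to3 .
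\]
We have $\cov(Y_n(r),Y_n(r'))\to(r\wedge r'-rr')^2$. By \eqref{four}, that theorem applies to every finite linear combination of values of $Y_n$ with positive limiting variance. The other combinations tend to zero in $L^2$. So the finite-dimensional distributions converge to those of $G_0$.

For tightness, note that
\[
\sum_{s<t}e_se_tf_{st}=\Big(1-\frac kn\Big)\Gamma_k(f)+\frac kn\sum_{k<s<t}f_{st}-\frac{k(n-k)}{n^2}\Gamma_n(f).
\]
The sequence $\Gamma_k(f)/(n\sigma)$ is a martingale. By Doob's inequality and \eqref{four}, its oscillation over a window of $\delta n$ indices has fourth moment $O(\delta^2)+o(1)$. A union bound over $O(1/\delta)$ windows gives asymptotic equicontinuity. The second sum is handled by reversing time. Thus $Y_n\rightsquigarrow G_0$. Since $G_0$ is continuous and vanishes at $0$ and $1$, \eqref{ZY} and the properties of $c_k$ give $Z_n\rightsquigarrow G_0$.

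\emph{Necessity.} Suppose $Z_n\rightsquigarrow G_0$. By \eqref{ZY}, $Y_n(1/2)$ has a centered normal limit. Its fourth moment is bounded by \eqref{four}, so $\E Y_n(1/2)^3\to0$. Only triangles and pairs taken three times contribute to this third moment. Since $\|f\|_3^3\le\sigma\|f\|_4^2=o(n^{1/2}\sigma^3)$,
\[
\E Y_n(1/2)^3=2^{3/2}4^{-3}\,\sigma^{-3}\tr f^3+o(1).
\]
Hence $\tr f^3=o(\sigma^3)$. The kernel $K$ is p.s.d.\ by Lemma \ref{ldec}, so
\[
\|K\|_{\op}^3\le\tr K^3=\tr f^3+O(\sigma^2\|K-f\|_2)=o(\sigma^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{ldec}]
The formula $\sqrt u=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-tu})t^{-3/2}dt$ shows that $\bar q$ is p.s.d.\ and gives \eqref{qform}. Let $c=(\E g^{1/4})^4$. Up to a kernel of the form $a(x)+a(y)$, $q(x,y)$ equals
\[
\frac14\int_c^{g(x)}\!\!\int_c^{g(y)}(u+v)^{-3/2}\,dv\,du .
\]
Since $u+v\ge2\sqrt{uv}$, this is at most $\sqrt2\,|g(x)^{1/4}-c^{1/4}|\,|g(y)^{1/4}-c^{1/4}|$ in absolute value. The bound on $\|\bar q\|_2$ follows.

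On $\{g>0\}$ we have
\begin{align*}
W(x,y)&=\int_0^1\{g(x)+g(y)-2\theta h(x,y)\}^{-1/2}d\theta\\
&=\frac1{\sqrt\pi}\int_0^1\!\!\int_0^\infty e^{-tg(x)}e^{-tg(y)}e^{2t\theta h(x,y)}\,t^{-1/2}\,dt\,d\theta .
\end{align*}
By the Schur product theorem, $W$ and $J=hW$ are p.s.d. Since $W$ is continuous in $(\psi(x),\psi(y))$, we can write $W(x,y)=\sum_iw_i(x)w_i(y)$ with countably many measurable $w_i$. Here $\sum_iw_i(x)^2=W(x,x)=\{2/g(x)\}^{1/2}$. For square-integrable $a$,
\[
\E[a(X)a(X')J\one_{B\times B}]=\sum_i\|\E[aw_i\one_B\psi]\|^2\le\lambda\sum_i\E[a^2w_i^2\one_B]\le(2/\beta)^{1/2}\lambda\,\E a^2 .\qedhere
\]
\end{proof}

The last two proofs use the identity
\begin{equation}\label{mixed}
\sqrt{2m+x+y}=\sqrt{2m+x}+\sqrt{2m+y}-\sqrt{2m}-xy\,\varphi(m,x,y),
\end{equation}
where $\varphi(m,x,y)=\frac14\int_0^1\!\int_0^1(2m+ux+vy)^{-3/2}du\,dv$. On the convex set
\[
\mathcal C=\{(m,x,y):\min(m,m+x,m+y)\ge p/24\}
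\]
we have $|\varphi|\lesssim p^{-3/2}$ and $\|\nabla\varphi\|\lesssim p^{-5/2}$.

\begin{proof}[Proof of Lemma \ref{lcop}]
By \eqref{gl}, \eqref{JW} and Lemma \ref{ldec}, $|J|\lesssim p^{-1/2}|h|$ and $\|J\|_{\op}\lesssim p^{-1/2}\lambda$. By \eqref{mixed} with $m=p/6$, $\|\bar q\|_i\lesssim p^{-3/2}\|\ell\|_i^2$ for $i=2,4$. By \eqref{gl}, $\E\ell^2\le p\lambda/3$ and
\[
\E\ell^4=\langle\E\psi^{\otimes4},w^{\otimes4}\rangle\le\|w\|^4\,\|\E\psi^{\otimes4}\|=(p/3)^2(\E h^4)^{1/2}.
\]
Since $\lambda\le\kappa$, the three upper bounds follow.

For the lower bounds, let $k=1-\gamma^2/p$, which takes values in $[0,1]$. It is p.s.d.\ because $1-|u-v|=u\wedge v+(1-u)\wedge(1-v)$. The binomial series gives
\[
-p^{-1/2}\gamma=-\sqrt{1-k}=-1+k/2+\sum_{i\ge2}\beta_ik^i,\qquad\beta_i>0,
\]
with pointwise powers, each of which is p.s.d. Since $\bar k=2h/p$, the kernel $K-p^{-1/2}h$ is p.s.d. As $h$ is also p.s.d., $\|K\|_2\ge p^{-1/2}\kappa$ and $\|K\|_{\op}\ge p^{-1/2}\lambda$.
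\end{proof}

\begin{proof}[Proof of Lemma \ref{lrank}]
Write $g_s=g(V_s)$, $\ell_s=\ell(V_s)$ and $h_{st}=h(V_s,V_t)$.

\emph{Step 1: an exact decomposition.} Almost surely there are no ties, and
\[
n\widehat\gamma_{st}^2=p+\sum_{l\ne s,t}\|\psi_{V_l}(V_s)-\psi_{V_l}(V_t)\|^2 .
\]
Indeed, the $l$th summand counts the coordinates in which $V_l$ lies between $V_s$ and $V_t$. If $x_j\ne y_j$ for all $j$, then
\[
g_y(x)+g_x(y)=\sum_j\{(1-x_j\vee y_j)^2+(x_j\wedge y_j)^2\}=p/3+2h(x,y).
\]
Expanding the squares and using this identity gives $\widehat\gamma_{st}^2=\widehat g_s+\widehat g_t-2\widehat h_{st}$, where
\[
\widehat g_s=\frac1n\Big\{\frac p3+\sum_{l\ne s}g_{V_l}(V_s)\Big\},\qquad
\widehat h_{st}=\frac1n\Big\{h_{st}+\sum_{l\ne s,t}h_{V_l}(V_s,V_t)\Big\}.
\]
Since $g_z=m_z+\ell_z$ and $p/3=g_s+m_{V_s}$, we have $\widehat g_s=g_s+d_0+d_s$, with
\[
d_0=\frac p{6n}+\frac1n\sum_{l=1}^n\Big(m_{V_l}-\frac p6\Big),\qquad
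d_s=\frac1n\sum_{l\ne s}\{\ell_{V_l}(V_s)-\ell_s\}.
\]

The summands in $d_s$ are independent and centered given $V_s$. Those in $\widehat h_{st}$ are independent with mean $h_{st}$ given $V_s,V_t$. So \eqref{mom} yields
\begin{equation}\label{errs}
\E d_0^2\lesssim p^2/n,\qquad\E d_s^2\le p\,\sD^{1/2}/n\quad(s\ge1),\qquad\E(\widehat h_{st}-h_{st})^2\le\sD/n .
\end{equation}
The summands in $d_0$ and $d_s$ are $O(p)$. By Hoeffding's inequality and a union bound, the event $\Omega=\{\max_{0\le s\le n}|d_s|\le p/48\}$ has probability tending to one.

On $\Omega$, put $A_{st}=g_s+g_t$ and $\widehat A_{st}=\widehat g_s+\widehat g_t$; both are at least $p/12$. With entrywise square roots, define $\widehat J=\widehat A^{1/2}-\widehat\gamma$. Then
\[
\widehat\gamma-\gamma=(\widehat A^{1/2}-A^{1/2})-(\widehat J-J).
\]

\emph{Step 2: the radial part.} On $\Omega$, the points $(p/6,\ell_s,\ell_t)$ and $(p/6+d_0,\ell_s+d_s,\ell_t+d_t)$ lie in $\mathcal C$. Apply \eqref{mixed} at both points and use $|\ell_s|\le p$. Up to an additive array, the $(s,t)$ entry of $\widehat A^{1/2}-A^{1/2}$ is bounded in absolute value by a constant times
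\[
p^{-3/2}\big(|d_s\ell_t|+|\ell_sd_t|+|d_sd_t|+|\ell_s\ell_td_0|/p\big).
\]
Let $\|d\|^2=\sum_{s\ge1}d_s^2$ and $\|\ell\|^2=\sum_s\ell_s^2$. By \eqref{errs} and \eqref{mom},
\[
\|d\|^2=O_p(p\sD^{1/2}),\qquad\|\ell\|^2=O_p(np\sD^{1/2}),\qquad d_0/p=O_p(n^{-1/2}).
\]
Therefore, on $\Omega$,
\[
\|\Pi(\widehat A^{1/2}-A^{1/2})\|_F\lesssim p^{-3/2}\big(\|d\|\|\ell\|+\|d\|^2+\|\ell\|^2|d_0|/p\big)=O_p\{(n\sD/p)^{1/2}\}.
\]

\emph{Step 3: the remaining part.} Fix $s\ne t$ and drop these indices. On $\Omega$ we have $J=2h/(A^{1/2}+\gamma)$ and $\widehat J=2\widehat h/(\widehat A^{1/2}+\widehat\gamma)$. Hence
\begin{equation}\label{Jdiff}
|\widehat J-J|\lesssim p^{-1/2}|\widehat h-h|+p^{-1}|h|\big(p^{-1/2}|\widehat A-A|+|\widehat\gamma-\gamma|\big).
\end{equation}

Let $\E'$ denote expectation given $V_s,V_t$. The variable $n(\widehat A-A)$ is $O(p)$ plus a sum of $n-2$ conditionally independent centered terms, each $O(p)$. So $\E'(\widehat A-A)^2\lesssim p^2/n$.

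Next, let $\rho$ be the average of $\|\psi_{V_l}(V_s)-\psi_{V_l}(V_t)\|^2$ over $l\ne s,t$. These terms lie in $[0,p]$ and have conditional mean $\gamma^2$, so their conditional variance is at most $p\gamma^2$. Thus
\[
\E'(\rho^{1/2}-\gamma)^2\le\gamma^{-2}\,\E'(\rho-\gamma^2)^2\le\frac p{n-2}.
\]
Also $(\widehat\gamma-\rho^{1/2})^2\le|\widehat\gamma^2-\rho|=|p-2\rho|/n\le p/n$. So $\E'(\widehat\gamma-\gamma)^2\lesssim p/n$.

Since $h$ is a function of $V_s,V_t$, inserting these bounds and \eqref{errs} into \eqref{Jdiff} gives
\[
\E[(\widehat J-J)^2\one_\Omega]\lesssim\frac{\sD+\sR}{np}\le\frac{2\sD}{np}.
\]
Summing over the pairs $s<t$ shows that $\|\widehat J-J\|_F\one_\Omega=O_p\{(n\sD/p)^{1/2}\}$. Together with Step 2, this proves the lemma.
\end{proof}

\end{document}
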